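# THE OPTIMAL GEOMETRIC RATE OF MOVING ASYMPTOTES ALGORITHMS FOR LIPSCHITZ CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the best possible rule for moving the asymptotes can minimize a differentiable Lipschitz convex function of $d$ variables, given a ball containing a minimizer. We construct a rule with explicit subproblem solutions, one gradient per iteration and no line search, whose best iterate has relative error at most $\varepsilon$ after $\lceil10d^2\ln(3/\varepsilon)\rceil$ iterations, regardless of conditioning. The rule uses centroids, whose cost is not counted. Conversely, for large $d$ and $\varepsilon\le cd^{-6}$, every method based on separable strictly convex first-order approximations needs $\Omega(d^2\ln(1/\varepsilon))$ evaluations, even with randomization, inner iterations, line searches and derivatives of all orders. Separability thus costs a factor of order $d$. For convex functions with Lipschitz gradient, methods that never restart from an earlier iterate, large $d$ and $\varepsilon\le\varepsilon_0(d)$, we prove the same lower bound up to a factor $\ln d$.

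**Key words.** method of moving asymptotes, geometric convergence, separable convex approximation, oracle complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Motivation and main results

Svanberg's method of moving asymptotes (MMA) [18] is designed for problems in which each evaluation of the objective is expensive. We consider it for the problem of finding $x_*\in\mathbb R^d$ with
$$f(x_*)=\min_{x\in\mathbb R^d}f(x).\tag{1.1}$$
At each iteration, $f$ is replaced by a sum of convex rational functions of one variable which has the same value and gradient at the current point. The poles of these functions, the asymptotes, control the step. Global convergence has been obtained by adding a line search [21] or inner iterations [19].

Bachar, Estebenet and Guessab [2] introduced approximations whose minimizers are explicit, and an algorithm with neither safeguard. They proved geometric convergence under hypotheses on the starting point and on the iterates themselves, and they pointed to the updating of the asymptotes as a difficult problem. Their work raises two questions. Can the asymptotes be moved so that the explicit scheme converges geometrically for every differentiable convex function? If so, what is the best ratio that any rule can guarantee?

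Suppose that $\|x^{(0)}-x_*\|\le R$, with $R$ known, and put
$$e_N=\min_{0\le k\le N}f(x^{(k)})-f(x_*).$$
We prove the following for differentiable convex $f$.

1. One rule for the scheme of [2] gives $e_N\le3GRe^{-N/(10d^2)}$ if $f$ is $G$-Lipschitz, and $e_N\le\frac92LR^2e^{-N/(5d^2)}$ if $\nabla f$ is $L$-Lipschitz (Theorem 3.2).
2. For large $d$ and $\varepsilon\le cd^{-6}$, every separable method needs $\Omega(d^2\ln(1/\varepsilon))$ evaluations to guarantee $e_N\le\varepsilon GR$ (Theorem 4.1).
3. For large $d$ and $\varepsilon\le\varepsilon_0(d)$, every separable method that always steps from its latest point needs $\Omega(d^2\ln(1/\varepsilon)/\ln d)$ evaluations to guarantee $e_N\le\varepsilon LR^2$ (Theorem 4.2).

On Lipschitz convex functions, the best uniform ratio is therefore $1-\Theta(d^{-2})$. Without separability it is $1-\Theta(d^{-1})$, attained by the center of gravity method [15, 17]; see [5, 16] for the lower bound. It is essential that the variables be treated individually. With one common step size, as in the spectral algorithm of [2], $\Omega(\varepsilon^{-2})$ evaluations are needed on this class already for $d=2$ (Proposition 5.1).

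The power of step sizes alone has mostly been studied for scalar steps in unrestricted dimension. There the silver schedule [1] has the best rate among predetermined schedules [11], and adaptive rules improve on it [8]. Kunstner et al. [14] use cutting planes to search for per-coordinate step sizes, with a rate depending on the best diagonally scaled condition number. Nearly quadratic lower bounds in $d$ are known for weaker oracles, which return single bits [4] or only function values [13]. Our oracle returns all derivatives, and the loss comes from the form of the step.

Section 2 treats one variable and defines the class of methods. Section 3 contains the algorithm and its analysis. The lower bounds are proved in Section 4, spectral updating is considered in Section 5, and Section 6 lists what remains open.

## 2. Univariate approximating function

Let $\bar x$ be the current value of a variable and $g\ne0$ the corresponding derivative. Up to an additive constant, the approximation of [2] with asymptote $A$ and curvature $S>0$ is
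$$\varphi(x)=g(x-\bar x)+\frac S2\left(\frac{(\bar x-A)^3}{x-A}+(\bar x-A)(x-2\bar x+A)\right).\tag{2.1}$$
It is strictly convex on the side of $A$ containing $\bar x$, and
$$\varphi'(x)=g+\frac S2(\bar x-A)\left(1-\frac{(\bar x-A)^2}{(x-A)^2}\right).\tag{2.2}$$
The asymptote is *feasible* if $\operatorname{sign}(g)(A-\bar x)>2|g|/S$.

**Lemma 2.1.** *For $t>0$, let $A=\bar x+\operatorname{sign}(g)t$ and $S=8|g|/(3t)$. Then $A$ is feasible, and $\varphi$ is minimized at $\bar x-\operatorname{sign}(g)t$.*

*Proof.* We have $2|g|/S=3t/4<t$. At the stated point, (2.2) equals $g-\frac38\operatorname{sign}(g)St=0$. ∎

A variable with $g=0$ is left unchanged. In general, minimizing a strictly convex function with derivative $g$ at $\bar x$, over an interval containing $\bar x$, gives a point $\bar x-hg$ with $h\ge0$. This motivates the following definition, where $f_{,j}=\partial f/\partial x_j$.

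**Definition 2.2.** A *method* chooses $x^{(k+1)}$ as a Borel function of a random seed and of the values and derivatives of all orders of $f$ at $x^{(0)},\dots,x^{(k)}$. It is defined for all such data and may know the parameters of the problem class and the required accuracy. It is *separable* if at every step there are $p(k)\le k$ and $h_1,\dots,h_d\ge0$ such that
$$x_j^{(k+1)}=x_j^{(p(k))}-h_jf_{,j}(x^{(p(k))}),\qquad j=1,\dots,d.\tag{2.3}$$
A separable method is *single-loop* if always $p(k)=k$, and *scalar* if always $h_1=\dots=h_d$.

Every evaluated point counts as an iterate. Thus, for problem (1.1), the definition covers move limits, the trial points of [21] and the rejected inner iterates of [19]. It does not cover momentum or full quasi-Newton steps.

## 3. The multivariate setting

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(x,r)$ for the closed ball.

**3.1. A rule for the asymptotes.** We would like to evaluate $f$ at the centroid $y$ of the remaining candidates for $x_*$, as in [15, 17]. In general, (2.3) forbids this step. We therefore move to $y$ only those coordinates for which this is allowed, and we keep the others almost fixed.

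**Algorithm 3.1.** *Moving asymptotes with centroid updating.*

**Step 1.** *Initialization.* Set $K^{(0)}=\mathbb B(x^{(0)},R)$ and $k=0$.

**Step 2.** *Stopping criterion.* Compute $g=\nabla f(x^{(k)})$. Stop if $g=0$ or $\operatorname{vol}K^{(k)}=0$.

**Step 3.** *Target.* If $d+1$ divides $k$, let $y$ be the centroid of $K^{(k)}$, let $\rho$ be its distance to the boundary, and set $\tau=\rho/(2d^{5/2})$.

**Step 4.** *Asymptotes.* For each $j$, set
$$t_j=\begin{cases}|x_j^{(k)}-y_j|&\text{if }g_j(x_j^{(k)}-y_j)>0,\\ \tau&\text{otherwise.}\end{cases}$$
If $g_j\neq0$, use (2.1) with $A_j=x_j^{(k)}+\operatorname{sign}(g_j)t_j$ and $S_j=8|g_j|/(3t_j)$.

**Step 5.** *Solution of the subproblem.* Set $x_j^{(k+1)}=x_j^{(k)}-\operatorname{sign}(g_j)t_j$ and
$$K^{(k+1)}=\{w\in K^{(k)}:\langle g,w-x^{(k)}\rangle\le0\}.$$
Increase $k$ and go to Step 2.

If the algorithm stops, we continue the sequence as a constant.

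**3.2. A convergence result.** A differentiable function is *pseudoconvex* if $\langle\nabla f(x),w-x\rangle\ge0$ implies $f(w)\ge f(x)$. Differentiable convex functions are pseudoconvex, as is the example $-e^{-x^2}$ of [2].

**Theorem 3.2.** *Let $f:\mathbb R^d\to\mathbb R$ be pseudoconvex, with a minimizer $x_*\in\mathbb B(x^{(0)},R)$. Then Algorithm 3.1 satisfies $\|x^{(k)}-x^{(0)}\|_\infty\le7R$ for all $k$, and for all $N$,*
$$\min_{k\le N}f(x^{(k)})\le\max\left\{f(w):\|w-x_*\|\le3Re^{-N/(10d^2)}\right\}.\tag{3.1}$$

The two upper bounds in Section 1 follow at once. The proof rests on the next lemma. A *cycle* consists of the $d+1$ iterations that share a target.

**Lemma 3.3.** *Each completed cycle multiplies $\operatorname{vol}K^{(k)}$ by at most $e^{-1/5}$.*

*Proof.* Let $K$ be the set at the start of the cycle. Say that coordinate $j$ is *sent* when the first case of Step 4 applies. It then takes the value $y_j$, and stays within $d\tau$ of $y_j$ for the rest of the cycle.

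At one of the $d+1$ iterates, say $x$ with gradient $g$, no coordinate is sent for the first time in the cycle. Each $j$ then satisfies $g_j(x_j-y_j)\le0$ or $|x_j-y_j|\le d\tau$. Hence
$$\langle g,x-y\rangle\le d^{3/2}\tau\|g\|=\frac{\rho\|g\|}{2d}.$$
By Grünbaum's inequality [9], the set $K^+=\{w\in K:\langle g,w-y\rangle\ge0\}$ has volume at least $e^{-1}\operatorname{vol}K$. The set
$$\Big(1-\frac1{2d}\Big)K^++\frac1{2d}\Big(y+\frac{\rho g}{\|g\|}\Big)$$
lies in $K$, has volume at least $(2e)^{-1}\operatorname{vol}K$, and its points satisfy $\langle g,w-x\rangle\ge0$. Up to a null set it is removed, and $1-(2e)^{-1}<e^{-1/5}$. ∎

*Proof of Theorem 3.2.* A zero gradient gives a minimizer, so assume that none occurs. Put $l=\lfloor N/(d+1)\rfloor$. If $l=0$, then $x^{(0)}$ lies in the ball in (3.1).

Otherwise let $e^{-l/(5d)}<\theta\le1$. By Lemma 3.3, or by the stopping criterion, the subset $x_*+\theta(K^{(0)}-x_*)$ of $K^{(0)}$ has larger volume than $K^{(N)}$. One of its points $w$ has therefore been removed at some iteration $k<N$. Then $f(x^{(k)})\le f(w)$ and $\|w-x_*\|\le2R\theta$. Since $l\ge N/(2d)-1$ and $2e^{1/5}<3$, taking $\theta$ near its lower limit proves (3.1).

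In cycle $l=0,1,\dots$, Lemma 3.3 gives $\rho\le Re^{-l/(5d)}$. The sum of $\tau$ over all iterations is thus at most $6d(d+1)R/(2d^{5/2})\le6R$. Every other move of a coordinate ends within $R$ of its initial value, which proves boundedness. ∎

**Remark 3.4.** The rule extends to differentiable convex constraints, still with explicit subproblems: at an infeasible iterate, let $g$ be the gradient of a violated constraint. Such a cut removes no feasible point. Suppose that $K^{(0)}$ contains a solution $x_*$ and a feasible ball of radius $\nu R$. Shrinking this ball towards $x_*$ in the proof shows that, for $N>10d^2\ln(3/\nu)$, some feasible iterate satisfies (3.1) with $R/\nu$ in place of $R$.

## 4. Optimality of the convergence ratio

Consider the convex $C^\infty$ functions on $\mathbb R^d$ with a minimizer in $\mathbb B(x^{(0)},R)$. Let $\mathcal F(G,R)$ consist of those that are $G$-Lipschitz, and $\mathcal S(L,R)$ of those with $L$-Lipschitz gradient. In the next two theorems, $c>0$ and $d_0$ are absolute constants.

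**Theorem 4.1.** *Let $d\ge d_0$ and $0<\varepsilon\le cd^{-6}$. For every separable method there is $f\in\mathcal F(G,R)$ such that, with probability at least $3/4$,*
$$e_N>\varepsilon GR\qquad\text{for all }N\le cd^2\ln(1/\varepsilon).$$
*If the method is single-loop, $f$ can be chosen with everywhere positive definite Hessian.*

This theorem puts no bound on the curvature of $f$. The next one does.

**Theorem 4.2.** *Let $d\ge d_0$. There is $\varepsilon_0(d)>0$ such that, for $0<\varepsilon\le\varepsilon_0(d)$ and every single-loop separable method, some $f\in\mathcal S(L,R)$ satisfies, with probability at least $3/4$,*
$$e_N>\varepsilon LR^2\qquad\text{for all }N\le c\,\frac{d^2}{\ln d}\ln(1/\varepsilon).$$

Both proofs split the variables as $x=(u,z)$. A hard problem in $u$ is visible only near a subspace $z=Bu$, and solving it requires many well-separated visits to this subspace. Between two visits most coordinates of $z$ must change, but the gradient releases them essentially one at a time. The matrix $B$ is fixed and may be known to the method. We first prepare the ingredients.

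**4.1. A smooth maximum.** We use the regularized maximum [7, Chapter I]. Let $W_a$ be independent variables with a fixed even $C^\infty$ density supported in $[-\frac12,\frac12]$, and put
$$M_\omega(t_1,\dots,t_p)=\mathbb E\max_a(t_a+\omega W_a).$$
This function is convex and $C^\infty$, its gradient is a probability vector, and
$$\max_at_a\le M_\omega(t)\le\max_at_a+\omega/2,\qquad|\partial_a\partial_bM_\omega|\le C/\omega,\tag{4.1}$$
with $C$ absolute. For the last bound, put one derivative on the maximum and the other on the density.

An argument is *active* if $t_a\ge\max_bt_b-\omega$. Deleting inactive arguments does not change $M_\omega$ near $t$. In the next two lemmas, $\Phi$ is any $C^\infty$ function, and the method need not be separable.

**Lemma 4.3.** *Let $\phi_1,\dots,\phi_p$, $p\ge3$, be fixed $C^\infty$ functions, let $\tau\ge0$, and let $\xi$ be uniform on an interval of length $\Lambda$. Run a method on*
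$$\Phi\big(x,M_\omega(\phi_1(x)+\xi,\phi_2(x)+\xi,\phi_3(x),\dots,\phi_p(x))\big).$$
*Except with probability at most $(N+1)(\tau+\omega)/\Lambda$, the following holds. At the first $k\le N$, if any, where one of the first two arguments is active, their maximum exceeds all other arguments by more than $\tau$.*

*Proof.* Delete the first two arguments and run the method with the same seed. The resulting iterates do not depend on $\xi$. The two runs agree up to and including the iterate in question. Failure therefore requires
$$-\omega\le\xi+\max(\phi_1,\phi_2)-\max_{a\ge3}\phi_a\le\tau$$
at one of $N+1$ points independent of $\xi$. ∎

**Lemma 4.4.** *For $a=1,\dots,p$, let $\pi_a$ be a coordinate projection and $\phi_a$ an affine function of $\pi_ax$. Given $\mu>0$, there are random convex $C^\infty$ functions*
$$\hat\phi_a(x)=\phi_a(x)+\mu\sqrt{1+\|\pi_ax\|^2}+\chi_a(\pi_ax),\qquad0\le\chi_a\le\mu,\quad\|\nabla\chi_a\|\le\mu,$$
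*with the following property. For any $N$ and any method run on $\Phi(x,M_{\omega'}(\hat\phi_1(x),\dots,\hat\phi_p(x)))$, the probability that exactly one $\hat\phi_a$ is active at each of $x^{(0)},\dots,x^{(N)}$ tends to $1$ as $\omega'\to0$.*

*Proof.* Enumerate by $\nu\ge1$ the open balls with rational center and radius in the range of $\pi_a$. Let $\beta_{a,\nu}\ge0$ be smooth and positive exactly on ball $\nu$. Scale it so that its derivatives of orders $0,\dots,\nu$ have norm at most $2^{-\nu}\mu$, and so that $\beta_{a,\nu}+2^{-\nu}\mu\sqrt{1+\|\cdot\|^2}$ is convex. Put $\chi_a=\sum_\nu\xi_{a,\nu}\beta_{a,\nu}$, with independent coefficients uniform on $[0,1]$. The functions $\hat\phi_a$ are then smooth and convex, with the stated bounds.

Consider the *ideal run*, in which the method receives the derivatives of $\Phi(\cdot,\hat\phi_a(\cdot))$, where $a$ is the first maximizing index at the current point. We claim that almost surely
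$$\hat\phi_a(x^{(k)})\ne\hat\phi_{a'}(x^{(k')})\qquad\text{for all }a\ne a'\text{ and all }k,k'.$$
Suppose that equality holds. We may take $k$ and $k'$ to be the first indices at which $\pi_ax^{(k)}$ and $\pi_{a'}x^{(k')}$ occur, and by symmetry assume $k'\le k$. Some ball $\nu$ contains $\pi_ax^{(k)}$ but no $\pi_ax^{(l)}$ with $l<k$.

Fix $a,a',k,k',\nu$ and all random variables except $\xi_{a,\nu}$. Two values of $\xi_{a,\nu}$ that both produce this event give the same answers before iteration $k$, hence the same $x^{(k)}$ and $x^{(k')}$. The equality then forces the two values to coincide. The event is thus null, and a countable union proves the claim.

Almost surely, the smallest gap between the two largest $\hat\phi_a$ at the iterates $0,\dots,N$ of the ideal run is positive. When it exceeds $\omega'$, the actual run equals the ideal run. ∎

**4.2. The coupling matrix.** From now on $d=m+n$, with $m\ge200$ and $n\ge10^4m$. The first lemma is a standard net argument in the spirit of Kashin [12].

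**Lemma 4.5.** *There is an $n\times m$ matrix $B$, with rows $b_j$ and entries algebraically independent over $\mathbb Q$, such that $\|B\|\le3\sqrt n$ and, for every $w\in\mathbb R^m$, at least $0.45n$ indices satisfy*
$$\|w\|/100\le\langle b_j,w\rangle\le100\|w\|.$$

*Proof.* Take independent standard Gaussian entries. They are almost surely algebraically independent, and $\|B\|\le3\sqrt n$ except with probability $e^{-n/2}$ [20, Corollary 5.35].

For a fixed unit vector $w'$, each $\langle b_j,w'\rangle$ lies in $[0.02,50]$ with probability greater than $0.49$. By Hoeffding's inequality [10], at least $0.46n$ of them do so, except with probability $e^{-18m}$. With positive probability, all this holds simultaneously on a $\frac1{3000}$-net of the sphere having at most $6001^m$ points.

If $\|w-w'\|\le\frac1{3000}$, then $\|B(w-w')\|\le\sqrt n/1000$. At most $n/100$ entries of $B(w-w')$ can therefore exceed $0.01$ in absolute value. ∎

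We fix such a matrix. The next lemma is needed only for Theorem 4.2. It follows the entropy approach to list recovery of Brakensiek, Chen, Dhar and Zhang [6], which rests on discrete Brascamp–Lieb inequalities. Here a count of transcendence degrees supplies the dimension estimate.

**Lemma 4.6.** *There is $\theta=\theta(B)\in(0,1]$ with the following property. Let $X\subset\mathbb R^m$ consist of $l$ points, $1\le l\le m$, at mutual distances at least $\rho>0$. Then there are sets $X_j\subset X$ such that*
$$\sum_{j=1}^n|X_j|\ge n\,l^{1-2m/n},\qquad|\langle b_j,y-y'\rangle|>\theta\rho\quad\text{for distinct }y,y'\in X_j.$$

*Proof.* We first show that any set $X$ of $l\le m$ points satisfies
$$\sum_j\big|\{\langle b_j,y\rangle:y\in X\}\big|\ge n\,l^{1-2m/n}.\tag{4.2}$$
For a subspace $U$, let $W_j(U)$ be the span of those differences of points of $X$ that lie in $U\cap b_j^\perp$. Choose a basis of $U$ and a representative of each class of $X$ modulo $U$. Express each point minus its representative in this basis. The entries of the basis and these coefficients generate a field $\mathbb K$ of transcendence degree at most $(m+l)\dim U$ over $\mathbb Q$.

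The row $b_j$ satisfies $\dim W_j(U)$ independent linear equations over $\mathbb K$. Algebraic independence gives $mn\le2m\dim U+\sum_j(m-\dim W_j(U))$, that is,
$$\sum_j\dim W_j(U)\le2m\dim U.\tag{4.3}$$

Let $Y$ be uniform on $X$, let $H$ denote entropy, and write $Y+U$ for the coset of $Y$. Put $h(U)=\ln l-H(Y+U)$. This function is nondecreasing and takes finitely many values. Starting from $U_0=\{0\}$, choose $U_i\supsetneq U_{i-1}$ to maximize
$$\alpha_i=\frac{h(U_i)-h(U_{i-1})}{\dim U_i-\dim U_{i-1}},$$
until $U_p=\mathbb R^m$. Maximality gives $\alpha_1\ge\dots\ge\alpha_p\ge\alpha_{p+1}:=0$.

Put $Z_j=\langle b_j,Y\rangle$. The pair $(Y+U_i,Z_j)$ determines $Y+V$, where $V=U_{i-1}+W_j(U_i)$. Since $W_j(U_{i-1})\subset U_{i-1}\cap W_j(U_i)$, we obtain
$$H(Y+U_{i-1}\mid Y+U_i,Z_j)\le h(V)-h(U_{i-1})\le\alpha_i\big(\dim W_j(U_i)-\dim W_j(U_{i-1})\big).$$
The chain rule, summation by parts and (4.3) yield
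$$\sum_jH(Y\mid Z_j)\le2m\sum_i(\alpha_i-\alpha_{i+1})\dim U_i=2m\ln l.$$
Hence $\sum_jH(Z_j)\ge(n-2m)\ln l$. As $Z_j$ takes at least $e^{H(Z_j)}$ values, convexity of the exponential gives (4.2).

It remains to obtain the separation. Enumerate $X=\{y_1,\dots,y_l\}$. Each set $E$ of triples $(j,a,a')$ defines a linear system $\langle b_j,y_a-y_{a'}\rangle=0$. There are finitely many such systems with $l\le m$. Hence there is $C_B\ge1$ such that a configuration with residuals at most $\delta$ can be turned into an exact solution by moving each point by at most $C_B\delta$.

Set $\theta=1/(3C_B)$ and let $E$ consist of all triples with residual at most $\theta\rho$. The moved points are distinct, so (4.2) applies to them. For each $j$, select one index for each value of their $j$th projection. No two selected indices form a triple of $E$ with $j$, so the corresponding original points form the required $X_j$. ∎

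**4.3. The objective function.** The problem in $u$ is a variant of the nested construction of Nemirovski and Yudin [16], analyzed by the string-guessing idea of Braun, Guzmán and Pokutta [5]. Random offsets force the informative iterates apart.

For an integer $q\ge200$ and $0<\lambda\le1$, set
$$T=mq,\quad r_s=4^{-s},\quad\Delta=(dq)^{-3},\quad\gamma=\lambda r_q^2,\quad\omega=\Delta\gamma.$$
For each *level* $s=1,\dots,q$ and $i=1,\dots,m$, take a uniform sign $\sigma_{s,i}$ and an offset $\kappa_{s,i}$ uniform on $[\frac13,\frac12]$, all independent. Define
$$c_{s,i}=\sum_{t=1}^sr_t\sigma_{t,i},\qquad\ell^\pm_{s,i}(u)=\lambda r_s\big(\pm(u_i-c_{s,i})-\kappa_{s,i}r_s\big),$$
and $\ell_{s,i}=\max(\ell_{s,i}^+,\ell_{s,i}^-)$. The point $u^\circ=(c_{q,i})_i$ satisfies $|u_i^\circ-c_{s,i}|\le r_s/3$, so all $\ell_{s,i}(u^\circ)\le0$.

Let $P$ and $\psi$ be fixed convex $C^\infty$ functions of $x=(u,z)\in\mathbb R^m\times\mathbb R^n$ such that
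$$\begin{gathered}P(x)\ge\|z-Bu\|_\infty\ \text{ and }\ \psi(x)\ge0\quad\text{for all }x,\\ P(x),\ \psi(x)\le\omega\quad\text{if }z=Bu\text{ and }\|x\|\le d.\end{gathered}\tag{4.4}$$
Our objective is the convex $C^\infty$ function
$$f=M_\omega\big(P,(\ell^\pm_{s,i})_{s,i,\pm}\big)+\psi.\tag{4.5}$$
Let $F$ be the ordinary maximum of the same arguments, so that $F\le f$. Note that
$$\|u\|_\infty\le1,\quad\|z-Bu\|_\infty\le1\quad\Longrightarrow\quad\|x\|\le5\sqrt{mn}\le d.\tag{4.6}$$
Hence $f(u^\circ,Bu^\circ)\le3\omega\le\gamma/4$. If $f(x)\le\gamma/4$, the arguments $P$ and $\ell_{1,i}$ force the hypotheses of (4.6). Thus $f$ has a minimizer in $\mathbb B(0,d)$.

**Proposition 4.7.** *Run any method on (4.5) for $N<d^2q$ steps. With probability at least $0.9$, either $e_N\ge\gamma/4$, or there is a set $\mathcal K\subset\{0,\dots,N-1\}$ with $|\mathcal K|\ge T/5$ and the following properties. Each $k\in\mathcal K$ has a level $s(k)$, each level occurs at most $m$ times, and, with $r(k)=r_{s(k)}$,*

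*i) $\|z^{(k)}-Bu^{(k)}\|_\infty\le\lambda r(k)$ and $\|x^{(k)}\|\le d$;*

*ii) $\|u^{(k)}-u^{(k')}\|\ge\frac\Delta2\max\{r(k),r(k')\}$ for distinct $k,k'\in\mathcal K$;*

*iii) $r(k)\sqrt m/12\le\|u^{(k)}-u^\circ\|\le5r(k)\sqrt m$.*

*Proof.* **Uncovering the signs.** Condition on the offsets and the seed. Put
$$\bar\ell_{s,i}(u)=\lambda r_s\big(|u_i-c_{s-1,i}|+(1-\kappa_{s,i})r_s\big)\ge\lambda r_s^2/2.$$
This function does not depend on $\sigma_{s,i}$. It majorizes $\ell_{s,i}$, with equality if $\sigma_{s,i}$ is opposite to the sign of $u_i-c_{s-1,i}$, where zero counts as positive. It also majorizes $\ell_{t,i}$ for $t>s$, because
$$\ell_{t,i}(u)\le\tfrac14\lambda r_s\big(|u_i-c_{s-1,i}|+\tfrac43r_s\big).$$

Initially all signs are covered. For each $i$, call the covered sign of lowest level, if any, *available*. Let $F_0$ be the maximum of $P$ and of those $\ell_{s,i}$ whose signs are uncovered. At each iterate $x=(u,z)$, repeat the following as long as some available sign has $\bar\ell_{s,i}(u)\ge F_0(x)-\omega$: uncover the available sign with the largest $\bar\ell_{s,i}(u)$, breaking ties by index, and update $F_0$.

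When this loop ends, all arguments with covered signs are inactive. The next iterate therefore depends only on uncovered signs. If some sign is still covered after $x^{(N)}$ has been processed, then $F_0\ge\gamma/2$ at the end of every loop, and $e_N\ge\gamma/4$.

Call an uncovering a *hit* if $\sigma_{s,i}$ is opposite to the sign of $u_i-c_{s-1,i}$. Given the past, a hit has probability $1/2$. By Hoeffding's inequality, the probability that all $T$ signs are uncovered with fewer than $T/4$ hits is at most $e^{-T/8}$.

**Location of the iterates.** When $\sigma_{s,i}$ is uncovered at $x$, the selection rule gives
$$F(x)\le\bar\ell_{s,i}(u)+\omega.\tag{4.7}$$
Let $s\ge2$ and $y=|u_i-c_{s-1,i}|$. Since $F\ge\ell_{s-1,i}$,
$$4\lambda r_s(y-2r_s)\le\lambda r_s\big(y+\tfrac23r_s\big)+\omega.$$
As $\omega\le\lambda r_s^2/3$, this gives $y\le3r_s$, and then
$$F(x)\le\bar\ell_{s,i}(u)+\omega\le4\lambda r_s^2.\tag{4.8}$$
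Applying (4.8) to $P$ and to all arguments of level $s$ gives $\|z-Bu\|_\infty\le\lambda r_s$ and $\|u-u^\circ\|_\infty\le5r_s$. With (4.6), this proves i) and the upper bound in iii) at such an iterate.

An available sign of lower level would have $\bar\ell\ge8\lambda r_s^2$, contradicting (4.8) and the selection rule. So the signs are uncovered level by level. In particular, whether and where $\sigma_{s,i}$ is uncovered depends only on the signs of levels at most $s$.

Condition on these signs, with $s<q$. Independently for each $i'$, with probability at least $1/2$, we have $|u_{i'}-c_{s+1,i'}|\ge r_{s+1}$, and hence $|u_{i'}-u_{i'}^\circ|\ge r_s/6$. If this happens for at least $m/4$ indices, the lower bound in iii) holds. It therefore fails with probability at most $e^{-m/8}$. By Markov's inequality, except with probability $40e^{-m/8}$, it fails for at most $T/40$ uncoverings of level below $q$.

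**Separation.** By (4.7), at a hit one of the pair $\ell_{s,i}^\pm$ is active. This is the first such iterate, since the sign was covered before. Apply Lemma 4.3 to each offset, conditionally on all other variables, with $\Lambda=\lambda r_s^2/6$ and $\tau=\Delta\lambda r_s^2\ge\omega$. The total failure probability is at most $12(N+1)T\Delta\le12/q$.

Outside this event, each $\ell_{s,i}$ with a hit exceeds there all arguments outside its pair by more than $\Delta\lambda r_s^2$. Consider two hits $(s,i)$ and $(s',i')$ with $s\le s'$. The function $\ell_{s,i}-\ell_{s',i'}$ exceeds $\Delta\lambda r_s^2$ at the first, is negative at the second, and is $2\lambda r_s$-Lipschitz. The hits thus occur at distinct iterates satisfying ii).

Finally, discard the hits of levels $1$ and $q$, a possible hit at $x^{(N)}$, and those violating iii). At least $T/4-2m-1-T/40\ge T/5$ remain, and their iteration indices form $\mathcal K$. The three exceptional probabilities sum to less than $0.1$. ∎

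**4.4. Proofs of the lower bounds.** Translation and scaling preserve (2.3). We may therefore take $x^{(0)}=0$ and $R=d$, and choose $G$ or $L$ freely. It suffices to give a random $f$ on which the method fails with probability at least $0.8$, since Fubini's theorem then yields a fixed $f$. The random choices in $P$ below are independent of the signs and offsets, so Proposition 4.7 applies conditionally on them.

*Proof of Theorem 4.1.* Take $G=d$ and
$$m=\Big\lfloor\frac d{10001}\Big\rfloor,\quad q=\Big\lfloor\frac{\ln(1/\varepsilon)}{21}\Big\rfloor,\quad\lambda=\frac\Delta{1000},\quad N=\Big\lfloor\frac{nT}{20}\Big\rfloor.$$
For suitable $c$ and $d_0$, we have $m,q\ge200$ and $N\ge cd^2\ln(1/\varepsilon)$.

Apply Lemma 4.4, with $\mu=\omega/d^2$, to the $2n$ functions $\pm(z_j-\langle b_j,u\rangle)$ and the projections onto $(u,z_j)$. Let $P$ be the smooth maximum $M_{\omega'}$ of the resulting functions, with $\omega'\le\omega$. For the first assertion take $\psi=0$. For the second take $\psi=\mu\sum_{j=1}^d\ln(1+e^{x_j})$, which makes the Hessian of $f$ positive definite. In both cases (4.4) holds and $f\in\mathcal F(d,d)$.

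By Lemma 4.4 and dominated convergence, we can choose $\omega'$ so that, with probability at least $0.9$, only one argument of $P$ is active at each iterate. Suppose that this happens and that the set $\mathcal K$ exists. For distinct $k,k'\in\mathcal K$, put $r=\max\{r(k),r(k')\}$. By Lemma 4.5, i) and ii),
$$z_j^{(k')}-z_j^{(k)}\ge\Delta r/200-2\lambda r>0\quad\text{for at least }0.45n\text{ indices }j.\tag{4.9}$$

*Case I: $\psi=0$.* Form a tree on $\{0,\dots,N-1\}$ by joining $k+1$ to $p(k)$. At each iterate at most one $\partial f/\partial z_j$ is nonzero, so at most one $z_j$ changes along an edge. By (4.9), applied in both orders, the elements of $\mathcal K$ are at mutual distance at least $0.9n$ in the tree. A closed walk traversing each edge twice visits them all. Hence $2N\ge0.9nT/5$, a contradiction.

*Case II: $\psi\ne0$ and the method is single-loop.* At each iterate, all but at most one of the derivatives $\partial f/\partial z_j$ are positive. At most one $z_j$ increases per step. Applying (4.9) to consecutive elements of $\mathcal K$ gives $N\ge0.45n(T/5-1)$, again a contradiction.

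Thus $e_N\ge\gamma/4$ with probability at least $0.8$. Finally,
$$\frac{\gamma}{4GR}=\frac{16^{-q}}{4000\,q^3d^5}\ge32^{-q}d^{-5}>\varepsilon^{1/6}\varepsilon^{5/6}=\varepsilon.\qquad∎$$

With bounded curvature, $\omega'$ cannot be arbitrarily small, and a method may learn how to activate many arguments at once. We therefore charge it one evaluation for each sufficiently new value from which a coordinate has to move.

*Proof of Theorem 4.2.* Take
$$m=\Big\lfloor\frac{10^{-5}d}{\ln d}\Big\rfloor,\quad q=\Big\lfloor\frac{\log_4(1/\varepsilon)}{11}\Big\rfloor,\quad\lambda=\frac{\theta\Delta}{100},\quad N=\Big\lfloor\frac{nT}{100}\Big\rfloor,$$
with $\theta$ from Lemma 4.6. Then $N$ has the required order and $m^{-2m/n}\ge0.9$. Put
$$\delta=\lambda r_q,\quad V=\delta\mathbb Z\cap[-2d,2d],\quad\eta=\frac\omega{4d^2},\quad\omega'=\frac{\eta\delta^2}{10(N+1)n|V|}.$$
For $j\le n$ and $v\in V$, take independent $\xi_{j,v}$ uniform on $[0,\delta^2]$, and form the pair of affine functions
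$$\phi_{j,v}^\pm(x)=\pm(z_j-\langle b_j,u\rangle)+\eta\big(z_j^2-(z_j-v)^2+\xi_{j,v}\big).$$
Let $P$ be their smooth maximum $M_{\omega'}$, and let $\psi=0$. Then (4.4) holds; for the lower bound on $P$, use $v=0$.

By (4.1), the Hessian of $f$ has norm at most
$$Cd^2\big((2T+1)^2/\omega+(2n|V|)^2/\omega'\big).$$
For fixed $d$, up to factors polynomial in $q$, the quantities $1/\gamma$, $1/\omega$, $|V|$ and $1/\omega'$ have orders $4^{2q}$, $4^{2q}$, $4^q$ and $4^{5q}$. For $\varepsilon\le\varepsilon_0(d)$, we therefore have $f\in\mathcal S(L,d)$ with $L=4^{8q}$, and
$$\gamma/4>4^{-11q}Ld^2\ge\varepsilon LR^2.$$

Call a pair *active* if one of its members is active in $P$. By Lemma 4.3 with $\tau=0$, with probability at least $0.9$ every pair strictly exceeds all other pairs when it first becomes active. On this event, **at most $N+1$ pairs are ever active**.

Moreover, if the pair $(j,v)$ is active and $|z_j|\le d$, comparison with the grid point nearest to $z_j$ gives
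$$(z_j-v)^2\le\delta^2/4+\delta^2+\omega'/\eta\le4\delta^2.\tag{4.10}$$

Suppose that $\mathcal K$ exists. Keep only the levels in one residue class modulo $11$, so that at least $T/55$ indices remain. If level $s$ contains $l_s$ of them, Lemma 4.6 and ii) select at least $0.9nl_s$ couples $(j,k)$. For fixed $j$, the selected values $\langle b_j,u^{(k)}\rangle$ of this level differ by at least $\theta\Delta r_s/2=50\lambda r_s$.

By iii) and Lemma 4.5, applied to $\pm(u^{(k)}-u^\circ)$, all but $0.1nl_s$ of the selected couples satisfy
$$r_s\sqrt m/1200\le|\langle b_j,u^{(k)}-u^\circ\rangle|\le500r_s\sqrt m.$$
Keep only those. Over all levels, at least $0.8nT/55$ couples remain. For fixed $j$, retained values from levels $s<s'$ differ by at least
$$r_s\sqrt m\big(1/1200-500\cdot4^{-11}\big)\ge r_s/2000\ge50\lambda r_s.$$
By i), the retained numbers $z_j^{(k)}$ therefore differ pairwise by more than $4\delta$, for each fixed $j$.

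The method is single-loop, so $z_j$ must leave each of these values, except possibly the last in time. At the step where it does so, $\partial f/\partial z_j\neq0$, and some pair $(j,v)$ is active. By (4.10), different values require different $v$. Hence
$$N+1\ge0.8nT/55-n,$$
which contradicts the choice of $N$. Proposition 4.7 now gives $e_N\ge\gamma/4$ with probability at least $0.8$. ∎

**Remark 4.8.** Neither proof uses (2.3) for the last step. Both lower bounds therefore also hold for an arbitrary output point computed from the observations, such as an average of the iterates.

## 5. Spectral updating in the plane

Algorithm 3.3 of [2] uses one curvature $S$ for all variables, the Barzilai–Borwein quotient [3], and sets $A_j=x_j+2\alpha g_j/S$ with $\alpha>1$. By (2.2), its update is
$$x^+=x-2\alpha\Big(\sqrt{\tfrac\alpha{\alpha-1}}-1\Big)\frac{\nabla f(x)}S.$$
When started with a gradient step, it is therefore scalar. No such method has a uniform geometric rate on $\mathcal F(G,R)$.

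**Proposition 5.1.** *Let $d=2$ and $0<\varepsilon\le1/180$. For every scalar method there is $f\in\mathcal F(G,R)$ such that, with probability at least $3/4$, $e_N>\varepsilon GR$ for all $N\le(144\varepsilon)^{-2}$.*

*Proof.* Take $x^{(0)}=0$, $G=3$, $R=2$, $\eta=18\varepsilon$ and $\mu=\eta/100$. Apply Lemma 4.4, with identity projections, to the *inner* functions $\pm u-\eta z$ and the *outer* functions $\pm2u+6\eta z-7\eta$. Let $f$ be the resulting smooth maximum. Choose $\omega'\le\mu$ so that, with probability at least $3/4$, only one argument is active at each iterate under consideration.

The function $f$ is $3$-Lipschitz, $f(0,1)\le-\eta+3\mu$, and $\{f\le0\}\subset\mathbb B(0,2)$. Hence $f\in\mathcal F(3,2)$. The gradient of each argument is within $2\mu$ of that of its affine part.

Put $Q=z-2\eta|u|$. A step from a point where an outer function is active satisfies $z^+-z\le-2\eta|u^+-u|$, so $Q^+\le Q$.

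Where an inner function is active, comparison with the outer functions gives $|u|\le8\eta-7\eta z$. The step satisfies $z^+-z\le2\eta|u^+-u|$, so $Q^+\le z+2\eta|u|$. This is at most $16\eta^2$ if $z\le0$, and at most $Q+32\eta^2$ if $z\ge0$.

By induction, $Q(x^{(k)})\le32\eta^2k\le1/2$ for $k\le(144\varepsilon)^{-2}$. Since $f\ge|u|-\eta z\ge-\eta Q$, we obtain $e_N\ge\eta/2-3\mu>\eta/3=\varepsilon GR$. ∎

## 6. Concluding remarks

Given a ball containing a minimizer, the explicit approximations of [2] suffice for geometric convergence of the best iterate on every differentiable convex problem, with a ratio depending only on the dimension. On Lipschitz convex functions, in large dimension and at high accuracy, the resulting count $\Theta(d^2\ln(1/\varepsilon))$ cannot be improved by any separable method.

These results count evaluations. Algorithm 3.1 stores its cuts and computes centroids, and we make no claim about its practical efficiency. Three questions remain open:

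- Can the factor $\ln d$ and the restriction $\varepsilon\le\varepsilon_0(d)$ be removed from Theorem 4.2, for $\varepsilon$ polynomially small in $d$?
- Does Theorem 4.2 extend to methods with inner iterations?
- What is the complexity on $\mathcal F(G,R)$ at accuracies coarser than those of Theorem 4.1?
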